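\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,citecolor=red]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathrm{e}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\A}{\bm{A}}
\newcommand{\mD}{\bm{D}}
\newcommand{\mG}{\bm{G}}
\newcommand{\mU}{\bm{U}}
\newcommand{\mW}{\bm{W}}
\newcommand{\one}{\bm{1}}
\newcommand{\ve}{\bm{e}}
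\newcommand{\vf}{\bm{f}}
\newcommand{\vg}{\bm{g}}
\newcommand{\vh}{\bm{h}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\vpsi}{\bm{\psi}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\soft}{soft}

\title[Sparse recovery from a single Gabor hologram]{Exact recovery of sparse objects from a single Gabor hologram via convex $\ell_1$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An in-line (Gabor) hologram is an affine phase retrieval measurement in which the matrix is free-space propagation and the bias is a plane wave. We prove that one such hologram with $m$ pixels determines $k$ randomly located scatterers among $n$ sites as soon as $m\gtrsim k\log^4(\e n/k)$, and that a convex $\ell_1$ program recovers them exactly. For a thin object, or for any fixed number of depth planes, the scatterers may therefore occupy a positive fraction of the sites. The measurement is deterministic, the support is unknown, and neither the twin image nor the quadratic term of the intensity is neglected. The recovery is stable under noise. In contrast, recovery of all $k$-sparse objects holds for $k\lesssim\sqrt m$ and can fail at $k=\sqrt m$.
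\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem setup}

In Gabor's in-line holography \cite{gabor}, a plane wave passes through an object and a detector behind it records the magnitude of the field. The task is to find the object $\vx_0\in\C^n$ from
\[
\vy=|\A\vx_0+\one|+\vw\in\R^m,
\]
where the all-ones vector $\one$ is the unscattered wave, $\A$ describes propagation to the detector, and $\vw$ is noise.

We use the standard periodic discretization. The detector is $\Z_N^2$, so $m=N^2$. The Fresnel propagator $\mD_\theta\in\C^{m\times m}$ is the discrete Fourier multiplier with symbol
\[
\exp(-\iu\pi\theta|\nu|^2/N),\qquad \nu\in\bigl(\Z\cap(-N/2,N/2]\bigr)^2 .
\]
Here $\theta$ is the wavelength times the distance, divided by $N$ times the squared pixel size. An object occupying $d$ planes has $n=dm$ unknowns, and
\begin{equation}\label{eq:fresnel}
\A=[\,\mD_{\theta_1}\ \cdots\ \mD_{\theta_d}\,].
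\end{equation}
For $d=1$ this describes a thin object with transmission function $\one+\vx_0$. For $d>1$ it is the single-scattering model of compressive holography \cite{brady}. The noiseless intensity equals
\[
\one+\A\vx_0+\overline{\A\vx_0}+|\A\vx_0|^2 .
\]
The third term produces the \emph{twin image}, and the fourth makes the problem nonlinear. Even for $d=1$ there are twice as many real unknowns as data, so some prior information is necessary.

With holography as a motivation, Huang, Sun and Xu \cite{hsx} studied sparse recovery by the program
\begin{equation}\label{eq:nonconvex}
\min_{\vx\in\C^n}\norm{\vx}_1\quad\text{s.t.}\quad \norm{\,|\A\vx+\bm b|-\vy}_2\le\epsilon .
\end{equation}
They proved that $O(k\log(\e n/k))$ measurements suffice for exact recovery when $\A$ has independent Gaussian entries. The matrix of a hologram is not random, however, and \eqref{eq:nonconvex} is not convex. This leaves two questions.
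\begin{itemize}
\item[] {\bf Question} 1: For the matrix \eqref{eq:fresnel} and $\bm b=\one$, how many scatterers can $\ell_1$ minimization recover exactly?
\item[] {\bf Question} 2: Can they be recovered stably and in polynomial time?
\end{itemize}
We answer both by means of the second-order cone program
\begin{equation}\label{eq:convex}
\min_{\vx\in\C^n}\norm{\vx}_1\quad\text{s.t.}\quad \norm{(|\A\vx+\one|-\vy)_+}_2\le\epsilon ,
\end{equation}
where $t_+=\max(t,0)$ is applied entrywise.

\subsection{Related Works}

\subsubsection{Affine phase retrieval}
Injectivity for generic affine measurements was studied in \cite{gswx}, and sparse recovery from Gaussian ones in \cite{hsx}. When a known reference is sufficiently separated from the object, Fourier intensities lead to a linear deconvolution problem \cite{barmherzig}. An in-line hologram has no such separation. Replacing magnitude equations by inequalities, as in \eqref{eq:convex}, is the idea of Bahmani and Romberg \cite{br} and of Goldstein and Studer \cite{gs}. Hand and Voroninski \cite{hv} combined it with an $\ell_1$ penalty. Their guarantees use random measurement vectors and an anchor correlated with the signal.

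\subsubsection{In-line holography}
Sparsity was introduced into hologram reconstruction by Brady et al.\ \cite{brady} and Denis et al.\ \cite{denis}, and was used to suppress the twin image in \cite{zhang}. These works are computational and experimental. The guarantees in \cite{rsr,sr} treat the measurement as linear and are based on coherence. For a fixed redundant dictionary, worst-case arguments based on mutual coherence stop at sparsity of order $\sqrt m$.

In the continuous setting, Maretzke \cite{maretzke} proved that one hologram determines a compactly supported object. Maretzke and Hohage \cite{mh} proved stability of the linearized problem under a known support constraint. For general complex objects their constant grows exponentially with the Fresnel number.

\subsubsection{Random supports}
For linear measurements, a random support allows one to pass the square-root barrier up to logarithmic factors \cite{cr,tropp}. Recently Chen, Zhang, Ji, Dong and Liu \cite{chen} proved that a large class of deterministic matrices has the Gaussian phase transition when $k$, $m$ and $n$ are proportional and the support and phases are random. In these results the null space is independent of the signal. For a hologram, the derivative of the measurement map depends on the random object itself. Handling this dependence is the main part of our proof.

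\subsection{Our contributions}

Only a few properties of Fresnel propagation are needed. Fix an abelian group of order $m$. A matrix indexed by this group is a \emph{convolution} if its $(j,l)$ entry depends only on $j-l$.

\begin{defn}\label{def:disp}
Let $K\ge1$, $1\le d\le m$ and $n=dm$. A matrix $\A=[\,\mU_1\ \cdots\ \mU_d\,]\in\C^{m\times n}$ is \emph{$K$-dispersive} if each $\mU_t$ is a unitary convolution with $\mU_t\one=\one$, and all entries of
\[
\mU_t,\qquad \mU_s^\T\mU_t\quad(\text{all }s,t),\qquad \mU_s^*\mU_t\quad(s\ne t)
\]
have modulus at most $K/\sqrt m$.
\end{defn}

The three bounds say that the diffraction pattern of a point, its twin image, and its images in the other planes are spread out.

\begin{lem}\label{lem:fresnel}
For distinct $\theta_1,\dots,\theta_d>0$ and $N^2\ge d$, the matrix \eqref{eq:fresnel} is $K$-dispersive with $K$ independent of $N$. If $N$ is an odd prime, $d<N/2$ and $\theta_t=2t$, then it is $1$-dispersive.
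\end{lem}

\subsubsection{Random objects}
Let $1\le k\le n$. We consider objects with entries
\begin{equation}\label{eq:model}
x_{0,i}=\delta_i\xi_i,\qquad i=1,\dots,n .
\end{equation}
The $\delta_i$ are Bernoulli variables with mean $k/n$, the $\xi_i$ are copies of a complex random variable $\xi$, and all of these variables are independent. We assume that
\begin{equation}\label{eq:xi}
|\xi|\le R\quad\text{and}\quad \E|\xi|^2\ge R^2/K^2\qquad\text{for some }0<R\le2 .
\end{equation}
The scatterers need not be weak, and their phases need not be random. For example, $\xi\equiv-1$ gives opaque particles, and $\xi\equiv\e^{\iu\phi}-1\neq0$ gives pure phase particles. The programs above do not use the law of $\xi$.

\begin{thm}\label{thm:main}
For every $K\ge1$ there is a constant $C_*$ with the following property. Let $\A\in\C^{m\times n}$ be $K$-dispersive, let $\vx_0$ satisfy \eqref{eq:model} and \eqref{eq:xi}, and suppose that
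\begin{equation}\label{eq:m}
m\ge C_*\,k\log^4(\e n/k).
\end{equation}
Then, with probability at least $1-m^{-10}$, every $\vx\in\C^n$ satisfies
\begin{equation}\label{eq:main}
\begin{split}
\norm{\vx-\vx_0}_1\le{}&2\bigl(\norm{\vx}_1-\norm{\vx_0}_1\bigr)\\
&+C_*\sqrt k\,\log(\e n/k)\,\bigl\|(|\A\vx+\one|-|\A\vx_0+\one|)_+\bigr\|_2 .
\end{split}
\end{equation}
\end{thm}

If $\norm{\vw}_2\le\epsilon$, then $\vx_0$ is feasible for both programs. At a minimizer, the first term on the right of \eqref{eq:main} is nonpositive and the last norm is at most $2\epsilon$. This gives the following corollary.

\begin{cor}\label{cor:programs}
On the event of Theorem \ref{thm:main}, for every noise vector with $\norm{\vw}_2\le\epsilon$, every solution $\widehat\vx$ of \eqref{eq:convex}, and every solution of \eqref{eq:nonconvex} with $\bm b=\one$, satisfies
\[
\norm{\widehat\vx-\vx_0}_1\le 2C_*\sqrt k\,\log(\e n/k)\,\epsilon .
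\]
For $\epsilon=0$, both programs have the unique solution $\vx_0$.
\end{cor}

Inequality \eqref{eq:main} also applies to nearly feasible and nearly optimal points, which can be computed for \eqref{eq:convex} in polynomial time.

Condition \eqref{eq:m} contains no factor $\log n$. For fixed $d$ it is a condition on the density $k/n$ alone, so Lemma \ref{lem:fresnel} yields recovery at positive density.

\begin{cor}\label{cor:density}
Fix distinct distances $\theta_1,\dots,\theta_d>0$ and a law of $\xi$ with $|\xi|\le2$ and $\E|\xi|^2>0$. There is $\rho_0>0$ such that the following holds for all large $N$ and all $\rho\in[1/n,\rho_0]$. If $\vx_0$ is drawn from \eqref{eq:model} with density $k/n=\rho$, then with probability at least $1-m^{-10}$ it is the unique solution of
\[
\min_{\vx\in\C^n}\norm{\vx}_1\quad\text{s.t.}\quad|\A\vx+\one|\le|\A\vx_0+\one| ,
\]
where $\A$ is the Fresnel matrix \eqref{eq:fresnel}.
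\end{cor}

To our knowledge, this is the first exact recovery guarantee for a nonlinear in-line hologram with unknown support and sparsity proportional to the number of pixels.

\begin{rem}
The order $k\asymp m$ in Corollary \ref{cor:density} is optimal, since $m$ real numbers cannot determine more than $m/2$ generic complex amplitudes even on a known support. We have not optimized $\rho_0$. When $d$ grows with $m$, we do not claim that the exponent $4$ in \eqref{eq:m} is sharp.
\end{rem}

\subsubsection{Arbitrary objects}
The randomness of the support cannot be dropped.

\begin{thm}\label{thm:worst}
{\rm(a)} Let $\A$ be $K$-dispersive and $k\le\sqrt m/(200K)$. For $\vw=0$ and $\epsilon=0$, every $k$-sparse $\vx_0$ with $\norm{\vx_0}_\infty\le2$ is the unique solution of \eqref{eq:convex}.

{\rm(b)} Let $\A=\mD_\theta$, where $\theta$ is a positive integer and $N$ is a perfect square. Then two different $\sqrt m$-sparse pure phase objects have the same hologram.
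\end{thm}

The example in (b) also explains the difficulty of Theorem \ref{thm:main}. The linearized hologram $\vh\mapsto\re(\A\vh)$ has null vectors with only $\sqrt m$ nonzero entries. It therefore has no restricted isometry property at the relevant sparsity, and the quadratic term is not a small perturbation in every direction.

Given an error $\vh$, we split $\A\vh$ into a bounded part and an excess. Where $\A\vh$ is large, the random field scattered by the object acts as a second reference wave and makes the error visible. The interaction of the bounded part with that field is shown, by decoupling, to be small on the support of the object.

\subsection{Notations}
We write $\BB$ for the complex $\ell_1$ unit ball of the appropriate dimension, $\ip{\vu}{\vv}=\vu^*\vv$, and $\odot$ for the entrywise product. Scalar functions act on vectors entrywise, and $\vv_S$ is the restriction of $\vv$ to $S$. For a random variable $Y$, put $\norm{Y}_{(t)}=(\E|Y|^t)^{1/t}$. A \emph{net of radius $\lambda$} of a set is a subset that approximates each of its points within $\lambda$ in the $\ell_\infty$ norm. The constants $c,C$, and those implied by $\lesssim$, depend only on $K$. In particular, they do not depend on $C_*$, which is chosen last.

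\section{Proof of Theorem \ref{thm:main}}

Let $S=\{i:\delta_i=1\}$ and set
\begin{gather*}
\mu=K/\sqrt m,\qquad \rho=k/n,\qquad \tau=\sqrt{k/m},\qquad \sigma=R\tau,\\
\ell=\log(\e n/k),\qquad \ell_0=\log(\e m/k),\qquad L=20\log m,\\
\gamma=\tau\sqrt{\ell\ell_0},\qquad
\eta=\max\bigl\{(\tau\ell^{3/2}\ell_0^{5/2})^{1/2},\ m^{-1/7}\bigr\}.
\end{gather*}
Since $\ell_0\lesssim\tau^{-1/10}$, we have $\tau\ell^{3/2}\ell_0^{5/2}\lesssim(\tau^2\ell^4)^{3/8}\le C_*^{-3/8}$. Also $m\ge C_*$. Thus we may take $\eta$ as small, and $m$ as large, as we wish. We shall repeatedly use
\begin{equation}\label{eq:elem}
\rho d=\tau^2,\qquad \tau\ell_0\le\gamma\le\tau\ell\le\eta^2,\qquad
\ell\lesssim L\lesssim\sqrt k\,\ell_0,\qquad m^{-1/6}L^{4}\lesssim\eta .
\end{equation}
In this section, ``with high probability'' means with probability at least $1-Cm^{-18}$.

By Definition \ref{def:disp}, $\A\A^*=d\bm I$, $\A\one=d\one$ and $\A^*\one=\one$. The entries of $\A$ and of
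\[
\mG=\A^*\A-\bm I,\qquad \mW=\A^*\overline{\A}
\]
are bounded by $\mu$. The field at the detector is
\begin{equation}\label{eq:field}
\vpsi=\one+\A\vx_0=\beta\one+\vz,
\end{equation}
where $\beta=1+\tau^2\E\xi$, $\vz=\A\bm\chi$ and $\bm\chi=\vx_0-\E\vx_0$. Note that $1/2\le|\beta|\le2$.

\subsection{Sampling on the random support}

Call a set \emph{$(\lambda,q)$-thin} if, for every integer $r\ge0$, it has a net of radius $2^r\lambda$ with at most $\exp(q/3^r)$ points. Both parameters add under sums of sets. By Lemma \ref{lem:carl}, the image of $\BB$ under a matrix with small entries is thin. The use of such entropy bounds for random subsets follows the tradition of \cite{bourgain,rv}.

\begin{lem}\label{lem:sampling}
Let $\cV\subset\C^n$ be a deterministic $(\lambda,q)$-thin set on which $\norm{\vv}_\infty\le M$, and let $t\ge1$. With probability at least $1-2\e^{-t}$, every $\vv\in\cV$ satisfies
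\[
\sum_{i\in S}(|v_i|-3\lambda)_+\lesssim\rho\sum_{i:\,|v_i|>\lambda}|v_i|+\lambda q+Mt .
\]
\end{lem}

\begin{proof}
We may assume $M>3\lambda$. Let $r_0$ be the largest integer with $3\cdot2^{r_0}\lambda<M$. For $0\le r\le r_0$ and a point $\vg$ of the $r$-th net, let $J=\{i:|g_i|>2^{r+1}\lambda\}$. By Lemma \ref{lem:chernoff} and a union bound, with probability at least $1-2\e^{-t}$ all these sets satisfy
\[
|S\cap J|\le2\rho|J|+q/3^r+t+(r_0-r).
\]
If $\vg$ approximates $\vv$, then
\[
\{i:|v_i|>3\cdot2^r\lambda\}\subset J\subset\{i:|v_i|>2^r\lambda\}.
\]
Consequently
\[
\#\{i\in S:|v_i|>3\cdot2^r\lambda\}\le2\rho\,\#\{i:|v_i|>2^r\lambda\}+q/3^r+t+(r_0-r).
\]
Multiply by $3\cdot2^r\lambda$ and sum over $r$. The left side of the sum dominates $\sum_{i\in S}(|v_i|-3\lambda)_+$, and the geometric series on the right give the stated bound.
\end{proof}

For a sufficiently large constant $C_1$, let $\cG$ be the family of sets $T\subset\{1,\dots,n\}$ such that $|T|\le2k+L^2$ and
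\begin{equation}\label{eq:good}
\norm{\A\vv}_2\le C_1\sqrt{|I|}\,\norm{\vv}_\infty\quad\text{whenever $\vv$ is supported on }I\subset T .
\end{equation}
Note that $2k+L^2\le m$. We also define the $n\times n$ matrices
\[
\bm Q_1=(\overline\A\odot\overline\A)^\T\A,\qquad \bm Q_2=(\overline\A\odot\A)^\T\A .
\]

\begin{lem}\label{lem:support}
{\rm(a)} We have $\PP(S\notin\cG)\le3m\e^{-L^2}$.

{\rm(b)} With high probability, $|S|\le2k+L$ and every vector $\vv=\mG\vv_1+\mW\vv_2+\A^*\vv_3$ satisfies
\[
\norm{\vv_S}_1\lesssim\rho\norm{\vv}_1+\tau\ell\,(\norm{\vv_1}_1+\norm{\vv_2}_1)+\gamma\norm{\vv_3}_1 .
\]

{\rm(c)} With high probability, $\norm{(\bm Q_1\vh)_S}_1+\norm{(\bm Q_2\vh)_S}_1\lesssim\eta$ for all $\vh\in\BB$.
\end{lem}

\begin{proof}
The bounds on $|S|$ follow from Lemma \ref{lem:chernoff}.

(a) Fix a positive integer $s\le2k+L^2$. By Lemma \ref{lem:carl}, the set $s\mG\BB$ is $(\lambda,s)$-thin with
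\[
\lambda\lesssim\mu\sqrt s\log(\e n/s)\lesssim\mu(\sqrt k+L)\ell\lesssim\eta .
\]
Hence it is $(1,s)$-thin. Apply Lemma \ref{lem:sampling} with $M=s\mu$ and $t=L^2$, for all such $s$. If $\vv$ is supported on $I\subset S$, with $|I|=s$ and $\norm{\vv}_\infty\le1$, we obtain
\[
\norm{\A\vv}_2^2\le s+\norm{(\mG\vv)_I}_1\lesssim s+\rho\norm{\mG\vv}_2^2\lesssim s+\tau^2\norm{\A\vv}_2^2 .
\]
The last step uses $\norm{\mG\vv}_2\le\sqrt d\,\norm{\A\vv}_2+\sqrt s$. Since $\tau$ is small, \eqref{eq:good} follows.

(b) If $k\le L$, the claim follows from the entrywise bounds, because $|S|\mu\lesssim L\mu\lesssim\tau\ell_0$. Otherwise $|S|\le3k$. By Lemma \ref{lem:carl}, the set
\[
\cV=\mG\BB+\mW\BB+\sqrt{\ell/\ell_0}\,\A^*\BB
\]
is $(C\mu\ell/\sqrt k,\,3k)$-thin. Lemma \ref{lem:sampling}, with $M=3\mu\sqrt{\ell/\ell_0}$ and $t=L$, gives $\norm{\vv_S}_1\lesssim\rho\norm{\vv}_1+\tau\ell$ on $\cV$. The general case follows by scaling.

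(c) Each $m\times m$ block of $\bm Q_1$ or $\bm Q_2$ has the form $\bm C\mU_s$, where $\bm C$ is a convolution whose columns have $\ell_2$ norm at most $\mu$. Convolutions commute, so $\bm C\mU_s=\mU_s\bm C$ has the same column norms. Thus each column of $\bm Q_1$ or $\bm Q_2$ has entries bounded by $\mu$ and $\ell_1$ norm at most $Kd$. By Lemma \ref{lem:chernoff}, with high probability all $2n\le2m^2$ columns have $\ell_1$ norm on $S$ at most $2\rho Kd+\mu L\lesssim\eta$.
\end{proof}

Put $\Delta(t)=\sqrt{t\log(\e m/t)}$ for $0<t\le m$, and $\Delta(t)=\sqrt m$ for $t>m$. The function $\Delta^2$ is nondecreasing and concave. If $\vv$ is supported on a union of two members of $\cG$ and $t\ge1$, then
\begin{equation}\label{eq:Delta}
\norm{\vv}_\infty\le1,\quad\norm{\vv}_2^2\le t\qquad\Longrightarrow\qquad\norm{\A\vv}_2\lesssim\Delta(t).
\end{equation}
To see this, it suffices to treat one member of $\cG$ and $t\le m$. The entries of modulus at most $\sqrt{t/m}$ contribute at most $C_1\sqrt t$ by \eqref{eq:good}. The others form $O(\log(\e m/t))$ dyadic level sets. On each of these, \eqref{eq:good} bounds the norm of the image by $2C_1$ times the $\ell_2$ norm of that piece. The Cauchy--Schwarz inequality gives \eqref{eq:Delta}.

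For $S\in\cG$, \eqref{eq:good} and \eqref{eq:field} give $\norm{\vz}_2\lesssim R(\sqrt k+L)$. We always have $\norm{\vz}_2\le2R\sqrt{nd}\le2Rm^{3/2}$, and $\PP(S\notin\cG)^{1/L}\lesssim m^{-20}$. Therefore
\begin{equation}\label{eq:znorm}
\bigl\|\,\norm{\vz}_2\bigr\|_{(L)}\lesssim R(\sqrt k+L).
\end{equation}

\subsection{The scattered field}

The next lemma shows that $\vz$ fluctuates at scale $\sigma$ in every direction of the complex plane, and that convex functions of $\vz$ concentrate.

\begin{lem}\label{lem:speckle}
{\rm(a)} For every $j$ we have $\E|z_j|\le\sigma$. There is $c_0\in(0,1]$ such that
\[
\E|a+\re(\overline{z_j}\alpha)|\ge c_0\sigma|\alpha|\qquad(a\in\R,\ \alpha\in\C).
\]

{\rm(b)} If $F:\C^m\to\R$ is convex and $1$-Lipschitz for the $\ell_2$ norm, and $t\ge1$, then
\[
\PP\bigl(S\in\cG,\ |F(\vz)-\E F(\vz)|>CR\Delta(t)\bigr)\le\e^{-t}.
\]
\end{lem}

\begin{proof}
(a) The variance $v=\E|\chi_i|^2$ lies between $\rho R^2/(2K^2)$ and $\rho R^2$. Hence $\E|z_j|^2=dv\le\sigma^2$. Moreover $|\E z_j^2|\le v|(\A\A^\T)_{jj}|\le\mu dv$. For $|\alpha|=1$ and $Y=\re(\overline{z_j}\alpha)$, it follows that
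\[
\E Y^2\ge(1-\mu)dv/2\gtrsim\sigma^2 .
\]
The variable $Y$ is a sum of independent centered terms bounded by $2R\mu\lesssim\sigma$, so $\E Y^4\lesssim\sigma^4$. H\"older's inequality gives $\E|Y|\gtrsim\sigma$. Finally, $\E|Y|\le\E|a+Y|+|a|\le2\E|a+Y|$.

(b) Let $(S',\vx_0',\vz')$ be an independent copy of $(S,\vx_0,\vz)$. Let $\mathcal E$ be the event that $S\cup S'$ is a union of two members of $\cG$. Exchanging any set of coordinates between the two copies preserves both their joint law and $\mathcal E$.

Condition on the two copies, assume $\mathcal E$, and define the convex function
\[
\Psi(\bm\varepsilon)=F\bigl(\vz+\A(\bm\varepsilon\odot(\vx_0'-\vx_0))\bigr),\qquad\bm\varepsilon\in[0,1]^n .
\]
By \eqref{eq:Delta}, its values at points within Euclidean distance $2\sqrt t$ differ by at most $CR\Delta(t)$. Apply Lemma \ref{lem:talagrand} at a uniform $\bm\varepsilon\in\{0,1\}^n$ and at $\one-\bm\varepsilon$, and then average over the copies. This yields
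\[
\PP\bigl(\mathcal E,\ |F(\vz)-F(\vz')|>CR\Delta(t)\bigr)\le8\e^{-t}\qquad(t\ge1).
\]
Since $\Delta(ut)\le\sqrt u\,\Delta(t)$ for $u\ge1$, integration gives
\[
\norm{(F(\vz)-F(\vz'))1_{\mathcal E}}_{(t)}\lesssim R\Delta(t).
\]
Writing $\E'$ for expectation over the second copy, we have
\[
1_{\{S\in\cG\}}|F(\vz)-\E F(\vz)|\le\E'\bigl[|F(\vz)-F(\vz')|1_{\mathcal E}\bigr]+4Rm^{3/2}\,\PP(S'\notin\cG).
\]
The last term is $O(R)$. Jensen's and Markov's inequalities finish the proof.
\end{proof}

\subsection{Large values of the error field}

Let $\clip:\C\to\C$ be the projection onto the disc of radius
\[
\lambda_*=\frac{\eta}{\sigma k},
\]
and let $\soft(\alpha)=\alpha-\clip(\alpha)$. Both maps are $1$-Lipschitz. To each $\vh\in\C^n$ we associate
\begin{equation}\label{eq:split}
\vf=\A\vh,\qquad\vu=\clip(\vf),\qquad\vp=\soft(\vf),\qquad\ve=\re(\overline{\vpsi}\odot\vf).
\end{equation}
Thus $\vf=\vu+\vp$, and $2\ve$ is the derivative of the intensity at $\vx_0$ in the direction $\vh$. The following lemma says that $\ve$ controls $\vp$, whatever the phases of $\vf$ may be.

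\begin{lem}\label{lem:large}
Let $c_1=c_0/8$. With high probability, every $\vh\in\BB$ satisfies
\[
c_1\sum_j(\sigma+|z_j|)|p_j|-\re\ip{\vz}{\vp}\le\frac12\norm{\ve}_1+\frac{C\eta}{\gamma}.
\]
\end{lem}

\begin{proof}
For $\zeta,\alpha\in\C$ put
\[
\Lambda(\zeta,\alpha)=\tfrac12\bigl|\re\bigl(\overline{(\beta+\zeta)}\,\alpha\bigr)\bigr|+\re\bigl(\overline\zeta\soft(\alpha)\bigr)-c_1(\sigma+|\zeta|)\,|\soft(\alpha)| .
\]
We must show that $\sum_j\Lambda(z_j,f_j)\ge-C\eta/\gamma$. Lemma \ref{lem:speckle}(a) and the definition give
\begin{equation}\label{eq:Lambda}
\E\Lambda(z_j,\alpha)\ge2c_1\sigma|\alpha|,\qquad
|\Lambda(\zeta,\alpha)-\Lambda(\zeta,\alpha')|\le2(1+|\zeta|)|\alpha-\alpha'| .
\end{equation}

{\bf Step 1: discretization.}
Set $c_2=c_1/4$, $\lambda_r=2^{r-1}\lambda_*$ for $r\ge0$, and
\[
q=C_2\,\tau^2k\,\ell\ell_0/\eta^2
\]
with a large constant $C_2$. Then $\tau^2k\le q\le C_2\tau k\le m$, so $\log(\e m/q)\le2\ell_0$ and $\log(\e n/q)\le2\ell$. By Lemma \ref{lem:carl}, $\A\BB$ is $(c_2\eta/(2k),q)$-thin. For each $r$ we can therefore choose $\vg^r$, from a fixed net of at most $\exp(q/3^r)$ points, with
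\[
\norm{\vf-\vg^r}_\infty\le c_2\sigma\lambda_r .
\]
Let $P_r=\{j:|g_j^r|\ge\lambda_r\}$. Since $c_2\sigma\le1/4$, these sets decrease with $r$, and
\[
\lambda_r\le|g_j^r|\le3\lambda_r\qquad\text{for }j\in J_r:=P_r\setminus P_{r+1}.
\]
They are empty once $\lambda_r>\mu$, so only $O(L)$ values of $r$ occur. If $j\notin P_0$, then $|f_j|\le\lambda_*$ and $\Lambda(z_j,f_j)\ge0$. By \eqref{eq:Lambda}, we obtain $\sum_j\Lambda(z_j,f_j)\ge\sum_rF_r(\vz)$, where
\[
F_r(\vz)=\sum_{j\in J_r}\bigl[\Lambda(z_j,g_j^r)-2c_2\sigma\lambda_r(1+|z_j|)\bigr].
\]

{\bf Step 2: concentration.}
The function $F_r$ is determined by the pair $(\vg^r,\vg^{r+1})$, so it belongs to a deterministic family of at most $\exp(2q/3^r)$ functions. Each is a difference of two convex functions with Lipschitz constants $O(\lambda_r\sqrt{|J_r|})$. By \eqref{eq:Lambda}, each has expectation at least $c_1\sigma\lambda_r|J_r|$.

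Apply Lemma \ref{lem:speckle}(b) with $t_r=2q/3^r+L$ and take a union bound. With high probability, all these functions satisfy
\[
F_r(\vz)\ge c_1\sigma\lambda_r|J_r|-CR\lambda_r\sqrt{|J_r|}\,\Delta(t_r)\ge-C\tau^{-2}\sigma\lambda_r\Delta(t_r)^2 .
\]
The second inequality follows by minimizing over $\sqrt{|J_r|}$ and using $R=\sigma/\tau$. Now $\sigma\lambda_r=2^{r-1}\eta/k$ and $\Delta(t_r)^2\lesssim q3^{-r}(\ell_0+r)+L^2$. Summing over the levels with $\lambda_r\le\mu$ gives
\[
-\sum_rF_r(\vz)\lesssim\tau^{-2}\Bigl(\frac{\eta q\ell_0}{k}+\sigma\mu L^2\Bigr)
\lesssim\frac{\ell\ell_0^2}{\eta}+\frac{L^2}{\sqrt k}\lesssim\frac\eta\gamma .
\]
Here we used $\gamma\ell\ell_0^2\le\eta^2$ and $\gamma L^2/\sqrt k\lesssim L^3/\sqrt m$.
\end{proof}

\subsection{Bounded values of the error field}

Let $\cU=\clip(\A\BB)$. Its elements are bounded entrywise by $\omega=\min(\lambda_*,\mu)$, and
\begin{equation}\label{eq:omega}
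R\sqrt k\,\omega\lesssim\min\bigl(\sqrt m/k,\ \sqrt{k/m}\bigr)\le m^{-1/6}.
\end{equation}
Set $\kappa=\omega L^2+\ell^{1/2}\ell_0^2/(R\sqrt m)$. From \eqref{eq:elem}, \eqref{eq:omega}, the bound $\sigma k\omega\le\eta$ and the definition of $\eta$, we get
\begin{equation}\label{eq:kappa}
\gamma R\sqrt m\,\kappa\lesssim\eta,\qquad R(\sqrt k+L)\bigl(\kappa+\tau\sqrt k\,\omega\bigr)\lesssim\eta .
\end{equation}

\begin{lem}\label{lem:chain}
Let $\Phi:\C^m\to\C^m$ be a fixed real-linear map with $\norm{\Phi\vu}_2\le a\norm{\vu}_\infty$. Let $\varphi:\C\to\C$ be $1$-Lipschitz with $\varphi(0)=0$. If the pairs $(\delta_i,\zeta_i)$ are independent and $|\zeta_i|\le\delta_i$, then
\[
\Bigl\|\,\sup_{\vu\in\cU}\Bigl|\sum_i(\zeta_i-\E\zeta_i)\,\varphi\bigl((\A^*\Phi\vu)_i\bigr)\Bigr|\,\Bigr\|_{(L)}\lesssim a\kappa .
\]
\end{lem}

\begin{proof}
By symmetrization it suffices to treat
\[
Y(\vu)=\sum_i\varepsilon_i\zeta_i\varphi\bigl((\A^*\Phi\vu)_i\bigr),
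\]
with independent random signs $\varepsilon_i$. Since $|Y(\vu)|\le na\omega$ on $\cU$, the event $S\notin\cG$ contributes $O(a\omega)$. Condition on the pairs $(\delta_i,\zeta_i)$ and assume $S\in\cG$.

For $\bm c\in\C^n$ and $t\ge1$, Khintchine's inequality and duality give
\[
\Bigl\|\sum_i\varepsilon_ic_i\Bigr\|_{(t)}\lesssim\inf_{\bm c=\bm c'+\bm c''}\bigl(\norm{\bm c'}_1+\sqrt t\,\norm{\bm c''}_2\bigr)
=\sup_{\norm{\vv}_\infty\le1,\ \norm{\vv}_2^2\le t}\ \sum_i|c_i||v_i| .
\]
The coefficients of $Y(\vu)-Y(\vu')$ are supported on $S$ and bounded by $|(\A^*\Phi(\vu-\vu'))_i|$. Choosing the phases of $\vv$ and using \eqref{eq:Delta}, we obtain
\begin{equation}\label{eq:incr}
\norm{Y(\vu)-Y(\vu')}_{(t)}\lesssim a\Delta(t)\norm{\vu-\vu'}_\infty .
\end{equation}
In the same way, $|Y(\vu)-Y(\vu')|\lesssim a\sqrt m\,\norm{\vu-\vu'}_\infty$ for every choice of signs.

Let $q_r=2^{-r}m$ for $0\le r\le r_1$, where $r_1\lesssim\ell_0$ is the first index with $q_{r_1}\le\tau^4k$. By Lemma \ref{lem:carl} and the Lipschitz property of $\clip$, the set $\cU$ has a net with at most $\e^{q_r}$ points and radius
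\[
b_r\lesssim\min\bigl(\omega,\ \mu\sqrt{\ell\ell_0/q_r}\bigr).
\]
Let $\pi_r\vu$ be an approximant of $\vu$ in this net, and write
\[
Y(\vu)=[Y(\vu)-Y(\pi_0\vu)]+\sum_{r<r_1}[Y(\pi_r\vu)-Y(\pi_{r+1}\vu)]+Y(\pi_{r_1}\vu).
\]
The first term is $O(a\sqrt m\,b_0)$. The $r$-th increment ranges over at most $\e^{2q_r}$ random variables. The $(L)$-norm of their maximum is at most $\e^2$ times the largest of their $(q_r+L)$-norms. The last term is treated in the same way, using $Y(0)=0$. Since $\Delta(q_r+L)\lesssim\sqrt{q_r\ell_0}+L$, \eqref{eq:incr} yields
\[
\Bigl\|\sup_{\cU}|Y|\Bigr\|_{(L)}\lesssim a\Bigl[\ell_0\bigl(\mu\ell^{1/2}\ell_0+\omega L\bigr)+\omega\tau^2\sqrt{k\ell_0}\Bigr].
\]
This is $O(a\kappa)$, because $\mu\lesssim1/(R\sqrt m)$ and $\lambda_*\tau^2\sqrt k=\eta/(R\sqrt m)$.
\end{proof}

From now on, write $\Phi_{\vz}\vv=\re(\overline\vz\odot\vv)$.

\begin{lem}\label{lem:small}
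With high probability, every $\vh\in\BB$ satisfies, in the notation \eqref{eq:split},
\begin{gather}
|\ip{\vz}{\vu}|\lesssim\eta/\gamma,\qquad\rho\norm{\A^*\Phi_{\vz}\vu}_1\lesssim\eta,\label{eq:small1}\\
\norm{(\A^*\Phi_{\vz}\vu)_S}_1\lesssim\eta+\gamma\sigma\norm{\vp}_1 .\label{eq:small2}
\end{gather}
\end{lem}

\begin{proof}
By Markov's inequality, a random variable exceeds $\e$ times its $(L)$-norm with probability at most $m^{-20}$. It is therefore enough to bound $(L)$-norms.

We have $\ip{\vz}{\vu}=\sum_i\overline{\chi_i}(\A^*\vu)_i$. Apply Lemma \ref{lem:chain} with $\zeta_i=\overline{x_{0,i}}/R$, with $\Phi$ and $\varphi$ the identity maps, and with $a=\sqrt m$. Together with \eqref{eq:kappa}, this proves the first bound in \eqref{eq:small1}. The second follows from \eqref{eq:znorm}, \eqref{eq:kappa} and
\begin{equation}\label{eq:mean}
\rho\norm{\A^*\Phi_{\vz}\vu}_1\le\rho\sqrt{nd}\,\omega\norm{\vz}_2=\tau\sqrt k\,\omega\norm{\vz}_2 .
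\end{equation}

In \eqref{eq:small2}, the set $S$ and the field $\vz$ are dependent. Expand
\[
(\A^*\Phi_{\vz}\vu)_i=\sum_lb_{il}(\vu,\chi_l),\qquad
b_{il}(\vu,\zeta)=\sum_j\overline{A_{ji}}\,\re\bigl(\overline{A_{jl}\zeta}\,u_j\bigr).
\]

{\bf Off-diagonal terms.}
The quantity
\[
Z=\sup_{\vu\in\cU}\sum_i\delta_i\Bigl|\sum_{l\ne i}b_{il}(\vu,\chi_l)\Bigr|
\]
is the norm, in the Banach space $C(\cU;\ell_1^n)$, of a sum over $i\ne l$ of functions of $\delta_i$ and $\chi_l$. Let $(\delta_i')$ be an independent copy of $(\delta_i)$. Lemma \ref{lem:decouple} and the bound $|b_{ii}(\vu,\chi_i)|\le\omega|\chi_i|$ give
\[
\norm{Z}_{(L)}\lesssim\Bigl\|\sup_{\vu\in\cU}\sum_i\delta_i'|(\A^*\Phi_{\vz}\vu)_i|\Bigr\|_{(L)}+\omega\Bigl\|\sum_i\delta_i'|\chi_i|\Bigr\|_{(L)}.
\]
In the first term write $\delta_i'=\rho+(\delta_i'-\rho)$ and condition on $\vz$. Use \eqref{eq:mean} for the mean. For the centered part use Lemma \ref{lem:chain} with $\Phi=\Phi_{\vz}$, $\varphi=|\cdot|$ and $a=\norm{\vz}_2$. By \eqref{eq:znorm} and \eqref{eq:kappa}, the first term is at most
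\[
CR(\sqrt k+L)\bigl(\tau\sqrt k\,\omega+\kappa\bigr)\lesssim\eta .
\]
Since $|\chi_i|\le R(\delta_i+\rho)$, Lemma \ref{lem:chernoff} bounds the second term by
\[
C\omega R(\rho k+L)\lesssim\eta\rho/\tau+\mu L\lesssim\eta .
\]
Hence $Z\lesssim\eta$ with high probability.

{\bf Diagonal terms.}
We have
\[
2b_{ii}(\vu,\zeta)=\overline\zeta\sum_j\overline{A_{ji}}^{\,2}u_j+\zeta\sum_j|A_{ji}|^2\,\overline{u_j}.
\]
Substituting $\vu=\A\vh-\vp$ gives
\[
|b_{ii}(\vu,\chi_i)|\le R\bigl(|(\bm Q_1\vh)_i|+|(\bm Q_2\vh)_i|+2\mu^2\norm{\vp}_1\bigr).
\]
Sum over $i\in S$ and use Lemma \ref{lem:support}(b),(c). By \eqref{eq:elem},
\[
R|S|\mu^2\lesssim\sigma\tau(1+L/k)\lesssim\gamma\sigma .
\]
Thus the diagonal terms contribute $O(\eta+\gamma\sigma\norm{\vp}_1)$, which proves \eqref{eq:small2}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
With probability at least $1-Cm^{-18}\ge1-m^{-10}$, we have $S\in\cG$ and the conclusions of Lemmas \ref{lem:support}, \ref{lem:large} and \ref{lem:small}. Work on this event. For $\vh\in\BB$, put
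\[
H=\norm{\ve}_1+\sum_j(\sigma+|z_j|)|p_j| .
\]
We claim that
\begin{equation}\label{eq:claims}
\norm{\vh_S}_1\lesssim\eta+\gamma H\qquad\text{and}\qquad H\lesssim\norm{\ve_+}_1+\eta/\gamma .
\end{equation}
Assume this for the moment. Since $\eta$ is small and $\ve$ is real-linear in $\vh$, scaling gives
\begin{equation}\label{eq:nsp}
\norm{\vh_S}_1\le\tfrac14\norm{\vh}_1+C\gamma\norm{\ve_+}_1\qquad\text{for all }\vh\in\C^n .
\end{equation}
Take $\vh=\vx-\vx_0$. As $\vx_0$ is supported on $S$, \eqref{eq:nsp} implies
\[
\norm{\vx}_1-\norm{\vx_0}_1\ge\norm{\vh}_1-2\norm{\vh_S}_1\ge\tfrac12\norm{\vh}_1-2C\gamma\norm{\ve_+}_1 .
\]
Moreover,
\begin{equation}\label{eq:tangent}
e_j=\re\bigl(\overline{\psi_j}(\psi_j+f_j)\bigr)-|\psi_j|^2\le|\psi_j|\bigl(|\psi_j+f_j|-|\psi_j|\bigr).
\end{equation}
Since $\norm{\vpsi}_2\lesssim\sqrt m$, we obtain
\[
\norm{\ve_+}_1\lesssim\sqrt m\,\bigl\|(|\A\vx+\one|-|\A\vx_0+\one|)_+\bigr\|_2 .
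\]
Now $\gamma\sqrt m\le\sqrt k\,\ell$ gives \eqref{eq:main}.

It remains to establish \eqref{eq:claims}. By \eqref{eq:field} and \eqref{eq:split},
\begin{equation}\label{eq:expand}
2\ve=\overline\beta\vf+\beta\overline\vf+2\Phi_{\vz}\vu+2\Phi_{\vz}\vp .
\end{equation}
Applying $\A^*$ and rearranging, we find
\[
\vv:=\overline\beta\vh+2\A^*\Phi_{\vz}\vu=-\overline\beta\,\mG\vh-\beta\,\mW\overline\vh+2\A^*(\ve-\Phi_{\vz}\vp).
\]
The first expression and \eqref{eq:small1} show that $\rho\norm{\vv}_1\lesssim\eta$. The second expression and Lemma \ref{lem:support}(b) then give
\[
\norm{\vv_S}_1\lesssim\eta+\tau\ell+\gamma H\lesssim\eta+\gamma H .
\]
Subtracting $2(\A^*\Phi_{\vz}\vu)_S$ and using \eqref{eq:small2} proves the first claim.

For the second claim, note that $\sum_jf_j=\sum_ih_i$ has modulus at most $1$. Summing the coordinates of \eqref{eq:expand} therefore yields
\[
\norm{\ve}_1=2\norm{\ve_+}_1-\sum_je_j\le2\norm{\ve_+}_1+2+|\ip{\vz}{\vu}|-\re\ip{\vz}{\vp}.
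\]
Bound the last two terms by \eqref{eq:small1} and Lemma \ref{lem:large}. Since $\gamma\le\eta$, we obtain
\[
\tfrac12\norm{\ve}_1+c_1\sum_j(\sigma+|z_j|)|p_j|\le2\norm{\ve_+}_1+C\eta/\gamma .
\]
This is the second claim.
\end{proof}

\section{Proof of Lemma \ref{lem:fresnel} and Theorem \ref{thm:worst}}

\subsection{Proof of Lemma \ref{lem:fresnel}}

\begin{proof}
The symbol of $\mD_\theta$ is unimodular, even on $\Z_N^2$, and equal to $1$ at the origin. Hence $\mD_\theta$ is a symmetric unitary convolution that fixes $\one$, and
\[
\mD_\theta^\T\mD_{\theta'}=\mD_{\theta+\theta'},\qquad\mD_\theta^*\mD_{\theta'}=\mD_{\theta'-\theta}.
\]
Each entry of $\mD_\theta$ is a product of two sums of the form
\[
\frac1N\sum_{-N/2<\nu\le N/2}\exp\Bigl(2\pi\iu\Bigl(\frac{j\nu}N-\frac{\theta\nu^2}{2N}\Bigr)\Bigr).
\]
Van der Corput's estimate \cite[Theorem 2.2]{gk} bounds a sum of $\e^{2\pi\iu g(\nu)}$ over $N$ consecutive integers by $O(N\lambda^{1/2}+\lambda^{-1/2})$ when $|g''|\equiv\lambda>0$. With $\lambda=|\theta|/N$, the entries of $\mD_\theta$ are $O\bigl((|\theta|+|\theta|^{-1})/\sqrt m\bigr)$ for $\theta\ne0$, with an absolute implied constant. This proves the first assertion.

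In the second case, every matrix in Definition \ref{def:disp} equals $\mD_{2r}$ for an integer $r$ not divisible by $N$. The displayed sums are then normalized Gauss sums of modulus $N^{-1/2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:worst}}

\begin{proof}
(a) Keep the notation $\mu$, $\mG$ and $\vpsi=\one+\A\vx_0$, and let $S$ be the support of $\vx_0$. Since $k\mu\le1/200$, we have
\[
\norm{\vpsi-\one}_\infty\le\tfrac14,\qquad\norm{\A^*\vpsi}_\infty=\norm{\one+\vx_0+\mG\vx_0}_\infty\le4 .
\]
Let $\vx\ne\vx_0$ be feasible. Put $\vh=(\vx-\vx_0)/\norm{\vx-\vx_0}_1$, $\vf=\A\vh$ and $\ve=\re(\overline\vpsi\odot\vf)$. By \eqref{eq:tangent} and scaling, $\ve\le0$. Therefore
\[
\norm{\ve}_1=-\re\ip{\A^*\vpsi}{\vh}\le4,\qquad\norm{\ve}_2^2\le\norm{\ve}_\infty\norm{\ve}_1\le8\mu .
\]
Since $|\vf^\T\vf|=|\vh^\T\A^\T\A\vh|\le\mu$ and $\norm{\re\vf}_2\le\norm{\ve}_2+\norm{\vf}_2/4$,
\[
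\norm{\vf}_2^2\le\mu+2\norm{\re\vf}_2^2\le33\mu+\tfrac14\norm{\vf}_2^2 .
\]
Thus $\norm{\vh}_2^2\le\norm{\vf}_2^2+\mu\le45\mu$, and $\norm{\vh_S}_1^2\le45k\mu<1/4$. It follows that
\[
\norm{\vx}_1-\norm{\vx_0}_1\ge(1-2\norm{\vh_S}_1)\norm{\vx-\vx_0}_1>0 .
\]

(b) Write $N=M^2$, and let $\vg$ be the indicator of the subgroup $(M\Z_N)^2$, which has $N=\sqrt m$ elements. The Fourier transform of $\vg$ is real, even and supported on the same subgroup. There the symbol of $\mD_\theta$ takes only the values $\pm1$; this is the Talbot effect. Hence $\mD_\theta\vg$ is real. The objects $(\iu-1)\vg$ and $(-\iu-1)\vg$ produce complex conjugate fields at the detector, and both have unimodular transmission functions.
\end{proof}

\appendix
\section{Supporting lemmas}

\begin{lem}[Chernoff bound]\label{lem:chernoff}
Let $Y$ be a sum of independent random variables with values in $[0,1]$. Then $\PP(Y>2\E Y+t)\le\e^{-t}$ for $t\ge0$. Consequently $\norm{Y}_{(t)}\lesssim\E Y+t$ for $t\ge1$.
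\end{lem}

\begin{proof}
The inequality $\e^y\le1+2y$ on $[0,1]$ gives $\E\e^Y\le\e^{2\E Y}$. Apply Markov's inequality and integrate the tail.
\end{proof}

\begin{lem}[Talagrand \cite{talagrand}]\label{lem:talagrand}
Let $\Psi:[0,1]^n\to\R$ be convex, and suppose that its values at points within Euclidean distance $2\sqrt t$ differ by at most $b$. Let $\bm\varepsilon$ be uniform on $\{0,1\}^n$, and let $M$ be a median of $\Psi(\bm\varepsilon)$. Then $\PP(|\Psi(\bm\varepsilon)-M|>b)\le4\e^{-t}$.
\end{lem}

\begin{proof}
The convex distance inequality \cite[Theorem 4.1.1]{talagrand} implies
\[
\PP(\bm\varepsilon\in D)\,\PP\bigl(\operatorname{dist}(\bm\varepsilon,\operatorname{conv}D)>2\sqrt t\bigr)\le\e^{-t}
\]
for every nonempty $D\subset\{0,1\}^n$. Apply it to $D=\{\Psi\le M\}$ and to $D=\{\Psi<M-b\}$.
\end{proof}

\begin{lem}[de la Pe\~na \cite{delapena}]\label{lem:decouple}
Let $X_1,\dots,X_n$ be independent, and let $(X_i')$ be an independent copy of this sequence. For bounded measurable functions $F_{il}$ with values in a separable Banach space and $t\ge1$,
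\[
\E\Bigl\|\sum_{i\ne l}F_{il}(X_i,X_l)\Bigr\|^t\le C^t\,\E\Bigl\|\sum_{i\ne l}F_{il}(X_i',X_l)\Bigr\|^t ,
\]
where $C$ is an absolute constant.
\end{lem}

The last lemma is an entropy estimate of Carl \cite{carl}, based on Maurey's empirical method. We include a proof because the exact form of the logarithms is what allows a positive density.

\begin{lem}\label{lem:carl}
Let $\bm B\in\C^{n_1\times n_2}$ have entries bounded by $\mu$, and let $0<q\le\min(n_1,n_2)$. Then $\bm B\BB$ has a net with at most $\e^q$ points and radius
\[
\lambda(q)=C_0\,\mu\sqrt{\frac{\log(\e n_1/q)\log(\e n_2/q)}{q}},
\]
where $C_0$ is an absolute constant. In particular, $\bm B\BB$ is $(4\lambda(q),q)$-thin.
\end{lem}

\begin{proof}
It suffices to find $\e^{Cq}$ approximating points, not necessarily in $\bm B\BB$. Replacing $q$ by $q/C$ and moving the points into the set changes only $C_0$. For $s=1,2$, put $a_s=\log(\e n_s/q)$ and $N_s=\lfloor q/a_s\rfloor$. The usual bound on binomial coefficients gives
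\begin{equation}\label{eq:count}
\binom{4n_s+N_s}{N_s}\le\e^{Cq}.
\end{equation}
If $N_2=0$, then $\lambda(q)\ge\mu$ and the net $\{0\}$ suffices. Assume $N_2\ge1$.

Every $\vv\in\BB$ is the mean of a random vector whose values are $0$ or coordinate vectors multiplied by $\pm2$ or $\pm2\iu$. Let $\bm V$ be the average of $N_2$ independent copies. By \eqref{eq:count}, $\bm V$ lies in a set of at most $\e^{Cq}$ points that does not depend on $\vv$.

Let $Y_1,\dots,Y_{2n_1}$ be the real and imaginary parts of the entries of $\bm B(\vv-\bm V)$. For $b=C'\mu\sqrt{a_1a_2/q}$ with a large absolute constant $C'$, Hoeffding's inequality gives $\PP(|Y_i|\ge rb)\le2\e^{-2r^2a_1}$. Hence
\[
\E\sum_i\lfloor|Y_i|/b\rfloor\le4n_1\sum_{r\ge1}\e^{-2r^2a_1}\le q/a_1 .
\]
Choose a value of $\bm V$ for which the sum is at most $N_1$, and round each $Y_i/b$ towards zero. Then $\bm B\vv$ is within $\sqrt2\,b$ in $\ell_\infty$ of $\bm B\bm V+b\vg$, where the real and imaginary parts of $\vg$ are integers whose absolute values sum to at most $N_1$. By \eqref{eq:count}, there are at most $\e^{Cq}$ such vectors $\vg$. This proves the first assertion.

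The second follows from
\[
\lambda(q/3^r)\le3^{r/2}(1+r\log3)\,\lambda(q)\le4\cdot2^r\lambda(q).\qedhere
\]
\end{proof}

\end{document}
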